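# Simulation Security with Polynomial Noise Flooding for Encrypted Nonlinear Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

A control loop that runs on CKKS ciphertexts decrypts a command in every cycle, and each decryption leaks something about the key. The standard defence adds noise of about $2^{\lambda/2}\sqrt{n_{\mathrm d}}$ times the encryption error, for $n_{\mathrm d}$ decryptions at $\lambda$ bits of statistical security. We prove that a simulation guarantee does not need the factor $2^{\lambda/2}$. For any adaptively chosen leveled computation, flooding at $\sqrt{n_{\mathrm d}}$ times a worst-case error bound makes the ciphertexts and the decryptions jointly indistinguishable from uniform ciphertexts and the outputs of a plaintext run whose rounding errors are generated without the data. We assume a semi-honest coordinator, Gaussian secrets and circular Ring-LWE. Bootstrapping is covered if each modulus raise receives one data-independent mask, of polynomial but large width. The proof shows that Ring-LWE stays pseudorandom given adaptive *nonlinear* noisy hints, provided they are polynomials with small imaginary parts on a complex ball. The guarantee does not imply IND-CPA$^{\mathrm D}$, but reduces it to a question about plaintext rounding. For leveled computations, the IND-CPA$^{\mathrm D}$ advantage is at most quadratic in the part of the error that is odd in the secrets and linear in the even part, and both exponents are attained.

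## 1 Introduction

An agent that takes its commands from an encrypted coordinator must decrypt them and then act on them. Whoever watches the agent therefore sees decryptions. Under CKKS [3] a decryption is the intended value plus an error that depends on the secret key, and such errors give the key away [4]. The remedy in use adds Gaussian noise to each released value, with standard deviation $\sqrt{12n_{\mathrm d}}\,2^{\lambda/2}$ times a bound on the error [5].

Damera, Charitidou, Zoulkarni and Baras [1] carried this rule into the design of a nonlinear multi-agent loop, and their numbers show its cost. Flooding accounts for 1.52 m of their certified radius of 1.91 m, at $\lambda=30$ and with $n_{\mathrm d}$ set to one. Their mission has 8384 decryptions. Counting these and asking for $\lambda=128$ would multiply the flooding by more than $2^{55}$. A sequel [2] finds that, for its fleets, no tolerable flooding and no re-keying schedule reaches more than 43 to 47 bits under this rule. We ask whether the precision of a nonlinear loop must be traded exponentially against its security.

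The exponential factor comes from making the error statistically invisible. We leave the error visible and show that it is of no use against the ciphertexts. For errors that are linear in the secrets, this is the approach of Hint-LWE [6, 7]. A nonlinear controller multiplies ciphertexts, so its error is a polynomial in the secrets, of degree up to exponential in the depth. Its coefficients depend on the ciphertexts, on the data and, through the plant, on earlier decryptions.

A reduction can hold a noisy copy of the secrets, but evaluating the polynomial at that copy gives the wrong distribution. Our reduction adds *imaginary* noise of the same size to the copy. The total noise is then invariant under multiplication by unit complex numbers, and the mean value property of holomorphic functions removes it. The price is a complex weight on the adversary's output. The weight is bounded by a constant once the flooding is $\sqrt{n_{\mathrm d}}$ times the error.

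We make four contributions.

1. **A reduction for nonlinear hints** (Theorem 5.3). Adaptive noisy polynomial hints are worth no more than one noisy copy of the secrets, up to a factor $2e^{V/2}$ in advantage and a tail probability. Here $V$ sums the squared imaginary parts of the hints on a complex region, relative to their noise. Degree and dimension do not otherwise enter.
2. **A simulation guarantee for CKKS** (Theorem 5.5). With Gaussian secrets, under circular Ring-LWE, a semi-honest session with bounded errors and polynomial flooding is indistinguishable from its plaintext emulation. Leveled evaluation is unchanged. A refresh needs one extra upload.
3. **The exponents of IND-CPA$^{\mathrm D}$ for leveled sessions** (Theorem 5.7, Proposition 7.1). For advantage $\epsilon$, it suffices to flood the odd part of the error by a factor of order $\sqrt{n_{\mathrm d}/\epsilon}$ and the even part by $\sqrt{n_{\mathrm d}}/\epsilon$. Neither power of $\epsilon$ can be improved.
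4. **A design rule** (Section 6). For a loop with a contraction certificate and the masked refresh, it gives a tube and the simulation guarantee together, with no flooding multiple exponential in the security target.

The emulation has rounding errors whose propagation depends on the data, as in any finite-precision implementation. That leak remains, and Section 7 shows that polynomial flooding cannot remove it. Our results do not cover ternary keys or the unmodified refresh.

## 2 Related Work

**Encrypted control.** The analysis of [1] composes error bounds along a trace of the coordinator's operations and places the flooding inside a closed-loop tube. It also emulates missions in plain arithmetic with modelled errors. We take the architecture from that paper, and we make an emulator of this kind the ideal functionality of a security proof. Damera and Baras [2] derive a key's lifetime from the flooding a loop tolerates. Both papers take the flooding rule as given.

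**Flooding.** Li and Micciancio [4] introduced IND-CPA$^{\mathrm D}$, the left-or-right game with decryptions of honestly computed ciphertexts. Li et al. [5] proved that Gaussian flooding achieves it. They also showed that superpolynomial flooding is needed, using an error whose size depends on the data. Their upper bound, an advantage of order $\sqrt{n_{\mathrm d}}$ times the ratio of error to flooding, was recently machine-checked [8]. Flooding sized from average-case estimates has been broken [9], and intermediate levels have been assessed against known attacks [10]. Rényi arguments allow polynomial noise for search problems and for publicly sampleable decision problems [11]. In our setting the ciphertexts to be protected are the same ones that enter the decrypted values.

**Hints.** Kim et al. [6] reduced Module-LWE to its variant with linear Gaussian hints. Our Lemma 5.4 is their posterior argument, extended to evaluation keys. Lai et al. [12] allow linear hints chosen after the public matrix is seen. The closest work on CKKS is Ogilvie's [7], which lowers the flooding by refined game hopping and by treating rescaling noise as a linear hint. Its largest gains are for ciphertexts in which that noise dominates. We treat the whole nonlinear error, with hints chosen after the ciphertexts are seen.

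**Nonlinear functions of a Gaussian mean.** Adding imaginary noise to obtain unbiased estimates is a device from measurement-error statistics [13]. Lou, Bresler and Pananjady [14] transform a scalar sample of $\mathcal N(\theta,1)$ into an approximate sample of $\mathcal N(f(\theta),\sigma^2)$, with $\sigma$ polylogarithmic in the accuracy. This is the nearest predecessor of Theorem 5.3. We need many multivariate functions, chosen adaptively in the presence of side information about $\theta$, and we obtain them by weighting the adversary's output.

## 3 Setting

### 3.1 Ring, keys and gates

Let $N\ge2$ be a power of two, $R=\mathbb Z[X]/(X^N+1)$, $R_q=R/qR$ and $R_{\mathbb C}=\mathbb C[X]/(X^N+1)$. We write $\lvert x\rvert$ for the Euclidean norm of a vector or of a coefficient vector, and $\lVert x\rVert=\max_{\omega^N=-1}\lvert x(\omega)\rvert$. On $R_{\mathbb C}$,
$$
\lvert x\rvert\le\lVert x\rVert\le N\max_k\lvert x_k\rvert,\qquad \lVert xy\rVert\le\lVert x\rVert\,\lVert y\rVert .
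$$
The automorphisms $\pi:X\mapsto X^j$, $j$ odd, extend $\mathbb C$-linearly and preserve both norms. They realize rotation and conjugation. The discrete Gaussian $D_{\sigma,a}$ on $\mathbb Z$ has mass proportional to $e^{-(x-a)^2/2\sigma^2}$. We write $D_\sigma=D_{\sigma,0}$ and apply both coefficientwise. Algorithms are taken to compute with reals and to sample Gaussians exactly.

The moduli are $q_0\mid q_1\mid\dots\mid q_L$ and a special modulus $P$. A *sample* is a pair $(b,a)\in R_{Pq_L}^2$ with $a$ uniform and
$$
b=-as+e+h\,\kappa(s),\qquad \kappa(s)\in\{0,\ s^2,\ \pi(s)\}, \tag{1}
$$
where $h$ is a public integer. Samples with $\kappa=0$ are *plain*, and the others are the rows of the evaluation keys. A session draws on a fixed list of $n-1$ samples, at least two of them plain. Its *secrets* are the key and the errors,
$$
\theta=(s,e_1,\dots,e_{n-1})\in\mathbb Z^d,\qquad d=nN .
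$$
The scheme draws $\theta$ from $D_{2\sigma_0}$, where $\sigma_0\ge1$.

A ciphertext $c=(c_0,c_1)\in R_q^2$ has the *phase* $[c_0+c_1s]_q$, the representative with coefficients in $(-q/2,q/2]$. The *gates* are those of CKKS [3]: sums, affine maps with public coefficients in $R$, products, automorphisms, rescales and reductions to a smaller modulus.

A rescale divides $c$ by $p=q_l/q_{l-1}$ and rounds. A product or an automorphism ends with a key switch of some $x\in R_q$ from $\kappa(s)$ to $s$. The coordinator writes $x\equiv\sum_jx_jG_j \pmod q$ with small digits $x_j$ and public integers $G_j$. It forms $\sum_jx_j(b_j,a_j)$ modulo $Pq$ from the rows with $h=PG_j$, divides by $P$ and rounds. In both operations we write $(r_0,r_1)$ for the rounded pair minus the unrounded one. Its coefficients are at most $1/2$ in size.

### 3.2 Coordinator and sessions

As in [1], the agents hold $s$ and the coordinator is semi-honest. We merge the coordinator, the plant, the source of the data and any observer into one algorithm, the *environment*. It receives the evaluation keys, makes the following requests adaptively, sees every ciphertext, and outputs a bit.

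- **Upload** of a chosen encoded datum $\mu\in R$. The result is the next plain sample, reduced modulo $q_L$, plus $(\mu,0)$.
- **Gate** on earlier results.
- **Release** of a result $c$ through a real matrix $\Lambda$, for example the decoder of one agent's command. The answer is $\Lambda[c_0+c_1s]_q+\nu$ with $\nu\sim\mathcal N(0,\sigma_{\mathrm{fl}}^2I)$. There are at most $n_{\mathrm d}$ releases.
- **Masked raise** of a result $c$ at modulus $q_0$, described next. There are at most $n_{\mathrm r}$ raises.

A CKKS refresh [15] reads the centred coefficients of $c$ as integers modulo $q_L$. This adds $q_0I$ to the phase, for an overflow $I\in R$, and a circuit of ordinary gates then removes $q_0I$. We change only the first step. An agent draws $\xi\sim D_{\sigma_\xi}$ and $J\sim D_{\sigma_J}$ in $R$ and encrypts $\xi+q_0J$ with the next plain sample. The coordinator adds this *mask* to the lifted $c$ and uses it for nothing else. The sum encrypts $u+q_0v$, where
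$$
u=[c_0+c_1s]_{q_0}+\xi,\qquad v=I+J . \tag{2}
$$
The agent does not see $c$ and can prepare the mask in advance, but sends it only once $c$ is determined. Nobody learns $(u,v)$ in a deployment. We hand the pair to the environment, which only strengthens it.

**The problem.** Choose $\sigma_{\mathrm{fl}}$, $\sigma_\xi$ and $\sigma_J$, with no factor exponential in the security target, so that a session reveals no more than the outputs of a finite-precision plaintext computation.

## 4 The Emulated Pipeline

### 4.1 Phases as polynomials in the secrets

Let $w=(w_s,w_1,\dots,w_{n-1})\in R_{\mathbb C}^n=\mathbb C^d$ be a variable standing for $\theta$. The *gate error* of a rescale and of a key switch are
$$
\eta(w)=r_0+r_1w_s,\qquad \eta(w)=P^{-1}\textstyle\sum_jx_jw_j+r_0+r_1w_s .
$$
Their coefficients are read from the ciphertexts alone. For $0<\delta<1$ put
$$
B=\sigma_0\sqrt{32N\ln(5d/\delta)},\qquad \Theta=\{w:\ \text{every component has }\lVert\cdot\rVert\le B\}. \tag{3}
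$$
Let $\bar\eta$ be the largest value of $B\sum_j\lVert x_j\rVert/P+N(1+B)/2$ over all digits. It bounds $\lVert\eta(w)\rVert$ on $\Theta$.

The table assigns to each result $c$ a *formal phase* $\Phi_c:\mathbb C^d\to R_{\mathbb C}$, a polynomial map with real coefficients. Primes denote the operands. The *exact phase* $m_c$ follows the same rules with every $w_j$ and $\eta$ omitted.

| Operation | $\Phi_c(w)$ | Bound $\varepsilon_c$ |
|---|---|---|
| Upload with sample $j$ | $\mu+w_j$ | $B$ |
| Sum | $\Phi'+\Phi''$ | $\varepsilon'+\varepsilon''$ |
| Public affine map | $p_1\Phi'+p_0$ | $\lVert p_1\rVert\varepsilon'$ |
| Product | $\Phi'\Phi''+\eta$ | $\lVert m'\rVert\varepsilon''+\lVert m''\rVert\varepsilon'+\varepsilon'\varepsilon''+\bar\eta$ |
| Automorphism | $\pi(\Phi')+\eta$ | $\varepsilon'+\bar\eta$ |
| Rescale by $p$ | $\Phi'/p+\eta$ | $\varepsilon'/p+\bar\eta$ |
| Smaller modulus | $\Phi'$ | $\varepsilon'$ |
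| Masked raise with sample $j$ | $u+q_0v+w_j$ | $B$ |

For a ciphertext about to be raised, the *formal overflow* is $I_c(w)=(c_0+c_1w_s-\Phi_c(w))/q_0$, with $c_0,c_1$ centred.

**Lemma 4.1 (Formal phases).** In a real session, every result $c$ at modulus $q$ has $\Phi_c(\theta)\in R$ and $\Phi_c(\theta)\equiv c_0+c_1s \pmod q$. For arbitrary ciphertexts and every $w\in\Theta$, $\lVert\Phi_c(w)-m_c\rVert\le\varepsilon_c$.

The last column is the usual worst-case error analysis. It uses only norm inequalities, so it holds for complex secrets at no extra cost. The radius $B$ is about four times the corresponding tail bound for real secrets of width $\sigma_0$.

### 4.2 The emulator

In the *emulated session* every key row, upload and mask is a uniformly random pair, and gates and raises act on these pairs as before. A vector $\theta\sim D_{2\sigma_0}$ is drawn independently of them. A release returns $\Lambda\Phi_c(\theta)+\nu$. A raise returns independent $u\sim D_{\sigma_\xi,\Phi_c(\theta)}$ and $v\sim D_{\sigma_J,I_c(\theta)}$.

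This session splits between two parties. A *simulator*, which never sees the data, draws the uniform pairs and $\theta$. From them it computes the upload errors, the gate errors and, at a raise, $c_0+c_1s$. A *trusted evaluator* holds the data and runs the computation in plain arithmetic with the errors the simulator supplies. The data reach the coordinator only through the evaluator's flooded outputs.

## 5 Security Guarantee

### 5.1 Assumptions

**Assumption 5.1 (Circular Ring-LWE).** With $\theta\sim D_{\sigma_0}$, the list of samples (1) cannot be told from uniform with advantage above $\epsilon_{\mathrm R}$. The running time allowed is that of the session, plus one numerical evaluation of its formal phases and the sampling and shifting of one list.

This is the usual assumption that keys and ciphertexts are pseudorandom, taken at half the width the scheme uses. It involves no decryptions and no hints.

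**Assumption 5.2 (Bounded errors).** There are $E_{\mathrm d}$ and $E_{\mathrm r}$ such that the following hold for all $w\in\Theta$, whatever ciphertexts and answers the environment has received.

- At each release, $\lvert\Lambda(\Phi_c(w)-m_c)\rvert\le E_{\mathrm d}$.
- At each raise of $c$, $\lvert\Phi_c(w)-m_c\rvert\le E_{\mathrm r}$.
- In both cases every coefficient of $\Phi_c(w)$ has absolute value below half the modulus of $c$.

The environment knows the exact phases. It can therefore meet the assumption by computing the bounds of Lemma 4.1 and stopping before a request that would exceed them. We call such an environment *guarded*.

### 5.2 Polynomial hints

A *hint query* consists of a polynomial map $f:\mathbb C^d\to\mathbb C^l$ with real coefficients, given as a circuit, a width $\sigma$, and a domain $\mathbb R^l$ or $\mathbb Z^l$. Its answer $y$ has density $\varphi_\sigma(y-f(\theta))$ for Lebesgue or counting measure, where
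$$
\varphi_\sigma(x)=Z^{-1}\exp\Bigl(-\sum_kx_k^2/2\sigma^2\Bigr)
$$
and $Z$ gives $\varphi_\sigma$ mass one on the domain. On $\mathbb Z^l$ a non-integer centre gives slightly less mass. With the missing probability the experiment ends with output 0.

An algorithm that makes a bounded number of adaptive queries has *budget $V$ on a set $\Theta$* if, for every input, all coins and all answers,
$$
\sum_k\lvert\operatorname{Im}f_k(w)\rvert^2/\sigma_k^2\le V\qquad\text{for all }w\in\Theta .
$$

**Theorem 5.3 (Polynomial hints).** Let $\theta$ be any random vector in $\mathbb R^d$, and let $X^0,X^1$ be jointly distributed with it. Let $g,g'$ be independent standard Gaussian vectors, independent of these, and $\tau>0$. Let $\Theta\subset\mathbb C^d$ be a closed set with
$$
\Pr\bigl[\theta+e^{i\alpha}\tau(g+ig')\in\Theta\ \text{ for all real }\alpha\bigr]\ge1-\delta. \tag{4}
$$
For every algorithm $\mathcal A$ with budget $V$ on $\Theta$ there is an algorithm $\mathcal A'$ without hints such that, with $z=\theta+\tau g$,
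$$
\bigl\lvert\Pr[\mathcal A(X^0)=1]-\Pr[\mathcal A(X^1)=1]\bigr\rvert\le2e^{V/2}\Bigl(\bigl\lvert\Pr[\mathcal A'(z,X^0)=1]-\Pr[\mathcal A'(z,X^1)=1]\bigr\rvert+2\delta\Bigr).
$$
The algorithm $\mathcal A'$ tests one point for membership in $\Theta$, runs $\mathcal A$ once, and evaluates each query at that point.

**Lemma 5.4 (One noisy copy).** Let $\theta\sim D_{2\sigma_0}$ and $\tau=2\sigma_0$. The ball (3) satisfies (4), and $\Pr[\theta\in\Theta]\ge1-\delta$. Under Assumption 5.1, the list of samples for $\theta$ cannot be told from uniform, given $z=\theta+\tau g$, with advantage above $\epsilon_{\mathrm R}+3d\,e^{-\pi^2\sigma_0^2}$.

Together these say that Ring-LWE tolerates any adaptive family of polynomial hints of constant budget, at a constant loss in advantage.

### 5.3 Emulation bound

**Theorem 5.5 (Real and emulated sessions).** Let Assumptions 5.1 and 5.2 hold, with $3d\,e^{-\pi^2\sigma_0^2}\le\delta$ and $\sigma_\xi,\sigma_J\ge\sigma_0$. Put
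$$
V=\frac{n_{\mathrm d}E_{\mathrm d}^2}{\sigma_{\mathrm{fl}}^2}+\frac{n_{\mathrm r}E_{\mathrm r}^2}{\sigma_\xi^2}+\frac{n_{\mathrm r}(NB)^2}{\sigma_J^2}. \tag{5}
$$
Then the probabilities that the environment outputs 1 in the real and in the emulated session differ by at most
$$
\epsilon_{\mathrm{sim}}=2e^{V/2}(\epsilon_{\mathrm R}+4\delta).
$$
In particular, for a session without raises, $\sigma_{\mathrm{fl}}=\sqrt{n_{\mathrm d}}\,E_{\mathrm d}$ gives $\epsilon_{\mathrm{sim}}\le4(\epsilon_{\mathrm R}+4\delta)$.

**Corollary 5.6 (Public-key uploads).** Let one plain sample $(b,a)$, with error $e_{\mathrm{pk}}$, be published. Let data be uploaded as $(rb+e'+\mu,\ ra+e'')$, with fresh $r,e',e''\sim D_{2\sigma_0}$ counted among the $n$ components of $\theta$. Give an upload the formal phase $\mu+w_rw_{\mathrm{pk}}+w'+w''w_s$ and the bound $2B^2+B$. If masks are still made with the secret key, Theorem 5.5 holds with $n\,\epsilon_{\mathrm{sim}}$ in place of $\epsilon_{\mathrm{sim}}$.

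All proofs are in Appendix A. Theorem 5.5 transfers attacks in both directions, so the IND-CPA$^{\mathrm D}$ advantage of the scheme is that of its emulator up to $2\epsilon_{\mathrm{sim}}$.

In that game the adversary submits two data at each upload, and a hidden bit $\beta$ selects one. A release is allowed only if $\Lambda m_c$ is the same for both bits. The advantage is the difference between the probabilities of output 1 under the two bits. Write $f(w)=\Lambda(\Phi_c(w)-m_c)$ for the error of a release.

**Theorem 5.7 (Left-or-right advantage).** Consider sessions with secret-key uploads and no raises that satisfy the hypotheses of Theorem 5.5 for both bits. Suppose that at each release the even part of the error satisfies $\frac12\lvert f(\theta)+f(-\theta)\rvert\le E_{\mathrm{ev}}$ for all real $\theta\in\Theta$. Then the advantage is at most
$$
\frac{n_{\mathrm d}E_{\mathrm d}^2}{\sigma_{\mathrm{fl}}^2}+\frac{\sqrt{n_{\mathrm d}}\,E_{\mathrm{ev}}}{\sigma_{\mathrm{fl}}}+2\epsilon_{\mathrm{sim}}+2\delta. \tag{6}
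$$
If always $\lvert f(0)\rvert\le E_0$, and $\lvert f\rvert\le E(t)$ on $t\Theta$ for some $t>1$, one may take $E_{\mathrm{ev}}=E_0+E(t)/(t^2-1)$.

The first term of (6) is the square of the order obtained in [5, 8]. The value $f(0)$ comes only from the public roundings $r_0$. The upload errors, the key-row errors and the terms $r_1s$ are odd, and enter the even part only through products of errors.

**Remark 5.8 (What the theorem contributes).** The statistical argument of [5] *adds* a term of order $\sqrt V$ to the computational advantage, so it needs $V$ exponentially small. Theorem 5.5 *multiplies* that advantage by $2e^{V/2}$, so $V=1$ suffices. The target $\delta$ enters the flooding only through $\sigma_0$ and $B$, which need grow only polynomially in $\log(1/\delta)$. The two arguments compare the scheme with different ideals: exact arithmetic in [5], finite-precision arithmetic here.

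## 6 The Design Rule

### 6.1 The constraints

Take the loop of [1] with secret-key uploads and the masked raise. It has $M$ agents with $l$ command entries each, runs for $K$ cycles and refreshes every $T$ cycles. Thus $n_{\mathrm d}=MK$ and $n_{\mathrm r}=\lceil K/T\rceil$. The plant's response and the upload of the applied command are adaptive choices of the environment. The widths
$$
\sigma_{\mathrm{fl}}=\sqrt{3n_{\mathrm d}}\,E_{\mathrm d},\qquad \sigma_\xi=\max\bigl(\sigma_0,\sqrt{3n_{\mathrm r}}\,E_{\mathrm r}\bigr),\qquad \sigma_J=\sqrt{3n_{\mathrm r}}\,NB \tag{7}
$$
give $V\le1$.

Let $t_\delta=\sqrt{2\ln(2(l\,n_{\mathrm d}+2Nn_{\mathrm r})/\delta)}$. Let $\mathcal G$ be the event that $\theta\in\Theta$ and that every coordinate of every $\nu$, $\xi$ and $J$ is within $t_\delta$ times its width. On $\mathcal G$ the coefficients of each $v$ are at most $NB+t_\delta\sigma_J$, and the refresh circuit must be built for that range. The range does not depend on $E_{\mathrm d}$ or $E_{\mathrm r}$. For a given ring and mission one therefore fixes the refresh circuit first, then the error bounds, and last $\sigma_{\mathrm{fl}}$ and $\sigma_\xi$.

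Let $\operatorname{dev}(k)$ be the distance between the joint states of the encrypted and the exact loop, with $\operatorname{dev}(0)=0$. We take as given a one-cycle certificate of the kind computed in [1].

**Assumption 6.1 (Certificate).** There are $\gamma\in[0,1)$, $\rho>0$ and $\bar a,L_\nu,L_\xi\ge0$ with the following property on $\mathcal G$. If $\operatorname{dev}(j)\le\rho$ for all $j\le k$, then the requests of cycle $k$ pass the guard, and
$$
\operatorname{dev}(k+1)\le\gamma\operatorname{dev}(k)+\bar a+L_\nu\lvert\nu(k)\rvert_\infty+L_\xi\lvert\xi(k)\rvert_\infty .
$$
Here $\bar a$ covers the arithmetic and refresh errors, and $\xi(k)=0$ in a cycle without a refresh.

### 6.2 The guarantee

**Corollary 6.2 (The design).** Let Assumptions 5.1 and 6.1 hold with the widths (7) and with $3d\,e^{-\pi^2\sigma_0^2}\le\delta$. Suppose that
$$
r^\star=\frac{\bar a+t_\delta(L_\nu\sigma_{\mathrm{fl}}+L_\xi\sigma_\xi)}{1-\gamma}\le\rho .
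$$
Then $\operatorname{dev}(k)\le r^\star$ for all $k\le K$ with probability at least $1-2\delta$. An observer of all ciphertexts, commands and plant states tells the mission from its guarded emulation with advantage at most $4(\epsilon_{\mathrm R}+4\delta)$. The time in Assumption 5.1 here includes the observer's and that of simulating the plant.

## 7 Evaluation

The evaluation is analytic. We ask whether the complex ball is needed, whether exact arithmetic could replace the emulator, and how large the widths are at the scale of [1].

### 7.1 The complex ball

No bound on the real size of the hints can replace the budget. Given a list of samples, let the hint be 1 if $\theta$ satisfies all the equations (1) and 0 otherwise, with noise of width $\sigma\ge1$. Its squared size relative to the noise is at most $\sigma^{-2}$. Yet comparing the answer with $1/2$ tells real samples from uniform ones with advantage of order $1/\sigma$. Theorem 5.3 applies to the errors of CKKS because they are polynomials that stay small for complex secrets.

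### 7.2 The remaining leak

Upload $x=0$ and $y=\beta\Delta$, for a positive integer $\Delta$. Session (a) multiplies the two. Session (b) first rescales $x$ and reduces $y$ to the same modulus, and then multiplies. Both release the constant coefficient divided by $\Delta$, whose exact value is zero for either bit. Session (a) follows the idea of the lower bound in [5].

**Proposition 7.1 (Both exponents are attained).** Let Assumption 5.1 hold with $3d\,e^{-\pi^2\sigma_0^2}\le\delta$. Let $\chi=(2NB^2+\bar\eta)/\Delta\le1$ and $\sigma_{\mathrm{fl}}\ge2NB$, and let the moduli be large enough for Assumption 5.2. Then both sessions have $V\le1$. One may take $E_{\mathrm{ev}}=\chi$ in (a) and $E_{\mathrm{ev}}=\frac12+\chi$ in (b). For an absolute constant $c>0$, efficient tests have advantage at least
$$
c\,\sigma_0^2/\sigma_{\mathrm{fl}}^2-\epsilon'\ \text{ in (a)},\qquad c/\sigma_{\mathrm{fl}}-\epsilon'\ \text{ in (b)},
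$$
where $\epsilon'=\chi/\sigma_{\mathrm{fl}}+2\delta+2\epsilon_{\mathrm{sim}}$.

For large $\Delta$ these match the two powers of $\sigma_{\mathrm{fl}}$ in (6). Both tests work equally well on the emulator, where there is no encryption to attack.

### 7.3 The size of the widths

The mission of [1] has $n_{\mathrm d}=8384$. The flooding multiples are as follows.

| Rule | Guarantee | Multiple of the error bound |
|---|---|---|
| $\sqrt{12n_{\mathrm d}}\,2^{\lambda/2}$, $\lambda=30$ | IND-CPA$^{\mathrm D}$ | $2^{23.3}$ |
| $\sqrt{12n_{\mathrm d}}\,2^{\lambda/2}$, $\lambda=128$ | IND-CPA$^{\mathrm D}$ | $2^{72.3}$ |
| $\sqrt{3n_{\mathrm d}}$, any $\delta$ | emulation | $2^{7.3}$ |

The last row multiplies a worst-case bound on $\Theta$, which exceeds the library estimate used in [1]. Some growth with $n_{\mathrm d}$ is unavoidable, since releases of rescaled uploads are noisy linear equations in $s$ without modular reduction, which least squares solves [16].

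At $N=2^{17}$, $d=2^{33}$ and $\delta=2^{-128}$ one may take $\sigma_0=3.4$, so that $B\approx2^{16.2}$. With 175 refreshes, (7) gives an overflow range of about $2^{42}$, against 512 in [1]. The depth of the refresh is logarithmic in that range [15], but the increase is large. With these worst-case constants the result for the masked refresh is asymptotic and is not a practical configuration. Loops without a retained state, and loops whose state an agent releases and uploads again, do not pay this cost.

## 8 Conclusion

With Gaussian secrets and under circular Ring-LWE, polynomial flooding makes a semi-honest CKKS session indistinguishable from a plaintext computation with simulated rounding errors. This holds for nonlinear computations of any depth with bounded errors, for feedback through a plant, and for masked refreshes. The exponential factor in the usual rule is needed only to hide how rounding errors propagate through the data.

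Three questions remain open: whether the mask can be narrowed or removed, whether Lemma 5.4 has an analogue for ternary keys, and how close the width $\sqrt{n_{\mathrm d}}\,E_{\mathrm d}$ can be brought to the threshold of key recovery.

## Appendix A. Proofs

Poisson summation gives, for real $a$,
$$
\sum_{x\in\mathbb Z}e^{-(x-a)^2/2\sigma^2}=\sqrt{2\pi}\,\sigma\Bigl(1+2\sum_{j\ge1}e^{-2\pi^2\sigma^2j^2}\cos2\pi ja\Bigr). \tag{8}
$$
We use three consequences.

- The sum is largest at integer $a$, so $\varphi_\sigma(\cdot-a)$ has mass at most one for every real centre.
- For $\sigma\ge1$ the missing mass is at most $5e^{-2\pi^2\sigma^2}$ per coordinate.
- Completing the square gives $\mathbb E\,e^{tx}\le e^{t^2\sigma^2/2}$ for $x\sim D_\sigma$.

**Proof of Lemma 4.1.** We use induction over the requests. The congruence is immediate for uploads, sums, affine maps and smaller moduli, and follows from (2) for a raise.

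For a rescale, write $c_0+c_1s=\Phi'(\theta)+qH$ with $H\in R$. The result $\tilde c=c/p+(r_0,r_1)$ satisfies
$$
\tilde c_0+\tilde c_1s=\Phi'(\theta)/p+\eta(\theta)+(q/p)H .
$$
So $\Phi'(\theta)/p+\eta(\theta)$ lies in $R$ and is congruent to the new phase.

In a key switch, the pair $(k_0,k_1)$ before division satisfies $k_0+k_1s=\sum_jx_je_j+Px\kappa(s)+PqH$ for some $H\in R$. After division and rounding this becomes $x\kappa(s)+\eta(\theta)+qH$, and in particular $\eta(\theta)\in R$. A product switches the coefficient of $s^2$ in $(c_0'+c_1's)(c_0''+c_1''s)$. An automorphism switches the coefficient of $\pi(s)$ in $\pi(c_0')+\pi(c_1')\pi(s)$. This gives their two rows.

The bounds follow from the triangle inequality, submultiplicativity and
$$
\Phi'\Phi''-m'm''=m'(\Phi''-m'')+m''(\Phi'-m')+(\Phi'-m')(\Phi''-m''). \qquad\square
$$

**Proof of Theorem 5.3.** *The acceptance probability at complex secrets.* Fix the input $X$ and the coins of $\mathcal A$. A sequence of answers $y=(y_1,y_2,\dots)$ then determines the queries and the output $o(y)\in\{0,1\}$, and the $k$th query depends only on $y_1,\dots,y_{k-1}$. Let $dy$ be the iterated Lebesgue or counting measure on complete answer sequences, and define
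$$
F(w)=\int o(y)\prod_k\varphi_{\sigma_k}\bigl(y_k-f_k(w)\bigr)\,dy .
$$
Only the argument of the $f_k$ varies here, while $X$ stays fixed. Given $\theta$, $X$ and the coins, $\mathcal A$ outputs 1 with probability $F(\theta)$.

Write $f_k(w)=a_k+ib_k$ with $a_k,b_k$ real. Expanding the squares gives
$$
\prod_k\varphi_{\sigma_k}(y_k-f_k(w))=W(y)\prod_k\varphi_{\sigma_k}(y_k-a_k),\qquad W(y)=\exp\sum_k\frac{\lvert b_k\rvert^2/2+i\langle y_k-a_k,b_k\rangle}{\sigma_k^2}. \tag{9}
$$
For $w\in\Theta$ the budget gives $\lvert W\rvert\le e^{V/2}$. Integrating from the last answer backwards shows that $\prod_k\varphi_{\sigma_k}(y_k-a_k)$ has mass at most one. Hence, for $w\in\Theta$, the absolute value of the integrand of $F(w)$ has integral at most $e^{V/2}$.

*The algorithm.* On input $(z,X)$, the algorithm $\mathcal A'$ draws $g'$ and sets $w=z+i\tau g'$. If $w\notin\Theta$ it outputs a fair bit. Otherwise it runs $\mathcal A(X)$ and answers the $k$th query with density $\varphi_{\sigma_k}(\cdot-a_k)$, setting $o=0$ on the missing mass. It outputs 1 with probability $\frac12(1+e^{-V/2}\,o\operatorname{Re}W)$, which lies in $[0,1]$. By (9),
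$$
\Pr[\mathcal A'(z,X)=1]=\tfrac12+\tfrac12e^{-V/2}\,\mathbb E\bigl[\mathbf 1_\Theta(w)\operatorname{Re}F(w)\bigr]. \tag{10}
$$

*The mean value.* We have $w=\theta+\zeta$ with $\zeta=\tau(g+ig')$. The vector $\zeta$ is independent of $\theta$, $X$ and the coins, and $e^{i\alpha}\zeta$ has the same law as $\zeta$. Let $\mathcal C$ be the event in (4). It is invariant under $\zeta\mapsto e^{i\alpha}\zeta$ and implies $w\in\Theta$.

For each $y$, the integrand of $F(\theta+t\zeta)$ is an entire function of $t\in\mathbb C$. Its value at $0$ is therefore its mean over the unit circle. On $\mathcal C$ the bound on the absolute integral justifies Fubini's theorem, so
$$
F(\theta)=\frac1{2\pi}\int_0^{2\pi}F(\theta+e^{i\alpha}\zeta)\,d\alpha .
$$
Multiply by $\mathbf 1_{\mathcal C}$ and take expectations. By the two invariances, the expectation under the integral does not depend on $\alpha$. Thus $\mathbb E[\mathbf 1_{\mathcal C}F(\theta)]=\mathbb E[\mathbf 1_{\mathcal C}F(w)]$. Outside $\mathcal C$ we use $0\le F(\theta)\le1$ and $\lvert\mathbf 1_\Theta(w)F(w)\rvert\le e^{V/2}$, which gives
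$$
\Bigl\lvert\Pr[\mathcal A(X)=1]-\mathbb E\bigl[\mathbf 1_\Theta(w)\operatorname{Re}F(w)\bigr]\Bigr\rvert\le2\delta e^{V/2}.
$$
Apply this and (10) to $X^0$ and $X^1$, and subtract. $\square$

**Proof of Lemma 5.4.** *The ball.* Fix a component $\theta_j$ and a root $\omega$. Since $\sum_{k<N}\omega^{2k}=0$, the real and imaginary parts of $\theta_j(\omega)$ are sub-Gaussian with variance proxy $(2\sigma_0)^2N/2$. Hence
$$
\Pr\bigl[\lvert\theta_j(\omega)\rvert>B/2\bigr]\le4e^{-B^2/(32\sigma_0^2N)} .
$$
The value $\zeta_j(\omega)$ is a circular complex Gaussian of mean square $8\sigma_0^2N$. It exceeds $B/2$ in modulus with probability $e^{-B^2/(32\sigma_0^2N)}$. By a union over the $d$ pairs $(j,\omega)$, all components of $\theta$ and $\zeta$ have norm at most $B/2$ except with probability $\delta$. This gives both claims about $\Theta$.

*The posterior.* Given $z$, the coordinates of $\theta$ are independent with law $D_{\sqrt2\sigma_0,\,z/2}$. In one coordinate, the sum of independent draws from $D_{\sigma_0}$ and $D_{\sigma_0,a}$ has mass at $x$ proportional to
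$$
e^{-(x-a)^2/4\sigma_0^2}\sum_{k\in\mathbb Z}e^{-(k-(x-a)/2)^2/\sigma_0^2}.
$$
By (8) the last sum lies within a factor $1\pm\epsilon$ of $\sqrt\pi\sigma_0$, with $\epsilon=2.01e^{-\pi^2\sigma_0^2}$. So the law of the sum is within total variation $\epsilon/(1-\epsilon)\le3e^{-\pi^2\sigma_0^2}$ of $D_{\sqrt2\sigma_0,a}$.

*The reduction.* It receives a list that is either uniform or made of samples for $\theta^0\sim D_{\sigma_0}$. It draws $z$ from its marginal law, and then $\theta^1=(s^1,e^1_1,\dots)\sim D_{\sigma_0,z/2}$. It replaces the $j$th pair $(b,a)$ by $(b',a')$, where
$$
a'=\begin{cases}a+2hs^1&\text{if }\kappa(s)=s^2,\\ a&\text{otherwise,}\end{cases}\qquad b'=b-a's^1+e_j^1+h\kappa(s^1).
$$
For fixed $\theta^1$ this is a bijection, so a uniform list stays uniform and independent of $z$. For a real list, $a'$ is uniform and direct expansion gives
$$
b'+a'(s^0+s^1)=e_j^0+e_j^1+h\kappa(s^0+s^1).
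$$
The result is thus a list of samples for $\theta^0+\theta^1$. The pair $(z,\theta^0+\theta^1)$ is within $3d\,e^{-\pi^2\sigma_0^2}$ of $(z,\theta)$ in total variation. $\square$

**Proof of Theorem 5.5.** *A hint algorithm.* On input a list $X$, the algorithm $\mathcal A$ runs the environment and takes the keys and uploads from $X$. It answers a release by the query $\Lambda\Phi_c$ over the reals, with width $\sigma_{\mathrm{fl}}$. At a raise it obtains $u$ and $v$ from the queries $\Phi_c$ and $I_c$ over $\mathbb Z^N$, with widths $\sigma_\xi$ and $\sigma_J$. With the next plain pair $(b,a)$ of $X$ it sets the result to $\tilde c=(b+u+q_0v,\ a)$ and the mask to $\tilde c-c$, modulo $q_L$.

*Its budget.* Let $w\in\Theta$. Exact phases are real, so Assumption 5.2 gives $\lvert\operatorname{Im}\Lambda\Phi_c(w)\rvert\le E_{\mathrm d}$ at a release and $\lvert\operatorname{Im}\Phi_c(w)\rvert\le E_{\mathrm r}$ at a raise. Also
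$$
\lvert\operatorname{Im}I_c(w)\rvert\le\frac{\lVert c_1\rVert\,\lVert w_s\rVert+\lvert\Phi_c(w)\rvert}{q_0}\le\frac{NB+\sqrt N}{2}\le NB .
$$
So $\mathcal A$ has the budget (5).

*A real list.* Fix $\theta\in\Theta$. We show by induction over the requests that the environment's view has the same law as in the real session. Uploads and gates agree by construction. By Lemma 4.1 and Assumption 5.2, the phase of a released or raised ciphertext equals $\Phi_c(\theta)$, so releases agree.

At a raise, $\Phi_c(\theta)$ and $I_c(\theta)=I$ lie in $R$. The two queries therefore have no missing mass, and $(u,v)$ has the law (2). In the real session the mask is $(-as+e_j+\xi+q_0J,\ a)$. With $a'=a+c_1$, its sum with $c$ is
$$
(-a's+e_j+u+q_0v,\ a').
$$
Given $\theta$, the past, $\xi$ and $J$, the element $a'$ is uniform. This is the conditional law of $\tilde c$ under $\mathcal A$, and in both cases the mask is the result minus $c$. The two experiments therefore differ by at most $\Pr[\theta\notin\Theta]\le\delta$.

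*A uniform list.* Each upload and mask is then a shift of an unused uniform pair, hence uniform and independent of $\theta$ and of the past. The experiment is the emulated session, apart from the missing mass of at most $2Nn_{\mathrm r}\le2d$ integer coordinates. That mass is at most $10d\,e^{-2\pi^2\sigma_0^2}\le\delta$.

*The total.* By Theorem 5.3 and Lemma 5.4, $\mathcal A$ tells the two lists apart with advantage at most $2e^{V/2}(\epsilon_{\mathrm R}+3\delta)$. Adding $2\delta$ gives at most $\epsilon_{\mathrm{sim}}$. The last claim follows from $2\sqrt e<4$. $\square$

**Proof of Corollary 5.6.** An upload satisfies $c_0+c_1s\equiv\mu+re_{\mathrm{pk}}+e'+e''s$, so Lemma 4.1 holds with the new row. Add the public-key encryptions of zero to the list $X$. In the preceding proof only the pseudorandomness of $X$ given $z$ changes.

First replace all samples under $s$ by uniform pairs using Lemma 5.4. Here the reduction draws the triples $(r,e',e'')$ and their noisy copies itself. Now $(b,a)$ is uniform, and $(rb+e',-b)$ and $(ra+e'',-a)$ are two plain samples with secret $r$. Replace the encryptions of zero one at a time, again by Lemma 5.4. There are at most $n$ steps, each of cost at most $\epsilon_{\mathrm R}+\delta$. $\square$

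**Proof of Theorem 5.7.** At a cost of $2\epsilon_{\mathrm{sim}}$, pass to the emulated sessions. Let the *reference* session have uniform ciphertexts and answer each release by $\Lambda m_c+\nu$. It does not depend on $\beta$, so it suffices to bound its distance from each emulated session.

Fix $\beta$, the uniform ciphertexts and the adversary's coins. The law of $\theta$ and the set $\Theta$ are symmetric. At a cost of $\delta$ we may therefore fix $\theta\in\Theta$ and consider the equal mixture of the sessions with secrets $\theta$ and $-\theta$. The errors of their $k$th releases are $p_k\pm o_k$. The even part $p_k$ and the odd part $o_k$ are functions of the earlier answers, with $\lvert p_k\rvert\le E_{\mathrm{ev}}$ and $\lvert o_k\rvert\le E_{\mathrm d}$.

By the chain rule, deleting the $p_k$ changes either session by at most $n_{\mathrm d}E_{\mathrm{ev}}^2/2\sigma_{\mathrm{fl}}^2$ in Kullback–Leibler divergence. By Pinsker's inequality this is at most $\sqrt{n_{\mathrm d}}E_{\mathrm{ev}}/2\sigma_{\mathrm{fl}}$ in total variation.

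After the deletion, the two sessions have densities $e^{\pm S-U/2}$ with respect to the reference, where
$$
S=\sum_k\frac{\langle o_k,\ y_k-\Lambda_km_{c_k}\rangle}{\sigma_{\mathrm{fl}}^2},\qquad U=\sum_k\frac{\lvert o_k\rvert^2}{\sigma_{\mathrm{fl}}^2}\le V .
$$
Their mixture has density $e^{-U/2}\cosh S\ge e^{-V/2}$, so its distance from the reference is at most $1-e^{-V/2}\le V/2$. Summing over the two bits gives (6).

For the last claim, write $f(x\theta)=\sum_jf^{(j)}x^j$ for $x\in\mathbb C$. Cauchy's estimate on $\lvert x\rvert=t$ gives $\lvert f^{(j)}\rvert\le E(t)t^{-j}$. The even part is $f(0)+\sum_{j\ge1}f^{(2j)}$. $\square$

**Proof of Corollary 6.2.** Lemma 5.4 and the sub-Gaussian tails give $\Pr[\mathcal G]\ge1-2\delta$. On $\mathcal G$, suppose that $\operatorname{dev}(j)\le r^\star\le\rho$ for all $j\le k$. Assumption 6.1 then gives $\operatorname{dev}(k+1)\le\gamma r^\star+(1-\gamma)r^\star=r^\star$. By induction the tube holds and the guard never stops the loop. The mission and its guarded version therefore differ with probability at most $2\delta$. Theorem 5.5 applies to the guarded version with $V\le1$, and $2\sqrt e\,(\epsilon_{\mathrm R}+4\delta)+2\delta\le4(\epsilon_{\mathrm R}+4\delta)$. $\square$

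**Proof of Proposition 7.1.** Let $\Phi_x$ be the formal phase of the first factor. It is $w_x$ in (a) and $w_x/p+r_0+r_1w_s$ in (b), and $\lVert\Phi_x\rVert\le2NB$ on $\Theta$. Let $Y$ be its constant coefficient. The product has formal phase $\Phi_x(\beta\Delta+w_y)+\eta$, so on $\Theta$ the released error differs from $\beta Y$ by at most $\chi$. Since $\lvert Y\rvert\le B+\frac12+NB/2$, we may take $E_{\mathrm d}=2NB$, which gives $V\le1$. The even part of $Y$ is zero in (a) and at most $\frac12$ in size in (b).

At a total cost of $\epsilon'$ we pass to the emulator and replace the released value by $y=\beta Y(\theta)+\nu$. Write $\sigma=\sigma_{\mathrm{fl}}$.

(a) The test is $\lvert y\rvert\le\sigma$. The function $\psi(x)=\Pr[\lvert x+\mathcal N(0,1)\rvert\le1]$ is even and strictly decreasing for $x>0$, and $\psi''(0)<0$. So $\psi(0)-\psi(x)\ge c'\min(x^2,1)$ for an absolute $c'>0$. Here $Y\sim D_{2\sigma_0}$. By (8) each of its values has mass at most $1/(2\sqrt{2\pi}\sigma_0)$, so $\Pr[\lvert Y\rvert\ge\sigma_0]\ge0.4$. The advantage is $\mathbb E[\psi(0)-\psi(Y/\sigma)]\ge0.4\,c'\sigma_0^2/\sigma^2$.

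(b) Write $Y=r+Y'$, where $r$ is the constant coefficient of $r_0$, which the adversary knows. The test is $ry>0$. Given the ciphertexts, $Y'$ is symmetric with variance at most $4\sigma_0^2(1+N/4)\le\sigma^2/4$. By Chebyshev's inequality $\lvert Y'\rvert\le\sigma$ with probability at least $3/4$, so $Y'+\nu$ has density at least $c''/\sigma$ on $[-\frac12,\frac12]$, for an absolute $c''>0$.

For $r\ne0$ the test accepts with probability $\frac12$ when $\beta=0$. When $\beta=1$ it accepts with probability
$$
\tfrac12+\tfrac12\Pr\bigl[\lvert Y'+\nu\rvert<\lvert r\rvert\bigr]\ge\tfrac12+c''\lvert r\rvert/\sigma .
$$
For $r=0$ it rejects under both bits. Finally, $\lvert r\rvert$ is the distance to $\mathbb Z$ of a multiple of $1/p$ that is uniform modulo one, with $p\ge2$. Hence $\mathbb E\lvert r\rvert\ge2/9$, which gives the bound. $\square$
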